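# A CRITERION FOR THE IDENTIFICATION OF ALMOST ALL FINITE MIXTURES ON A TRANSFORMATION FAMILY

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Yakowitz and Spragins [18] proved that the translates of any distribution generate identifiable finite mixtures. Yakowitz [17] showed how to estimate such mixtures consistently when the number of components is unknown. For a general distribution the first result fails as soon as a scale parameter is admitted, and the second then does not apply.

We show that both results survive almost everywhere. Let $F$ be any known distribution on $R^n$, with no density, moment or symmetry assumed. For every $N$, almost every mixture of $N$ invertible affine images of $F$ has no other representation by $N$ or fewer such images. At almost every such mixture, one estimator finds $N$ and estimates the components and their weights, from $v$ independent observations, with error of order $v^{-1/2}$. The rate is pointwise in the mixture.

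This is a special case of a necessary and sufficient condition, valid for any family made up of finitely or countably many nontrivial orbits of a connected Lie group. The conclusions fail exactly when some one-parameter subgroup moves a member of the family, but only by increments in a finite-dimensional invariant space of signed measures.

Section 2 proves uniqueness, and Section 3 constructs the estimator. Section 4 checks the condition for particular groups. It also shows that, for affine images of a distribution giving no mass to hyperplanes, a plain minimum distance estimator suffices. Section 5 treats empirical Bayes problems with finitely many actions.

**1. Introduction.** Let $\Gamma$ be a connected Lie group acting continuously on a separable metric space $\mathcal X$. A *signed measure* will always be finite and Borel, and $g\mu$ denotes the image of $\mu$ under $g\in\Gamma$. A *transformation family* is a family

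$$\mathfrak F=\{gF^{(k)}:g\in\Gamma,\ k=1,2,\dots\}=\{F_\theta:\theta\in\Theta\}.\tag{1}$$

The *generators* $F^{(k)}$ are finitely or countably many probability measures lying in different orbits, none of them fixed by all of $\Gamma$. Nothing else is assumed about them. The subgroup $\Gamma_k$ fixing $F^{(k)}$ is closed, and $\Theta$ is the disjoint union of the connected real-analytic manifolds $\Gamma/\Gamma_k$. Thus $\theta\mapsto F_\theta$ is one-to-one and $F_{g\theta}=gF_\theta$. A disconnected group, such as the full affine group, is handled by passing to its identity component and adding generators.

A mixing distribution is written as a list $G=((p_1,\theta_1),\dots,(p_N,\theta_N))$, with distinct mass points $\theta_i$ and positive masses $p_i$ of sum 1. Its mixture is

$$Q(G)=\sum_{i=1}^N p_iF_{\theta_i}.\tag{2}$$

These lists, for all $N$, form a manifold $\mathcal G$ with countably many components of various dimensions. "Almost every $G$" refers to Lebesgue measure in local coordinates on each component.

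Let $m(\theta)$ be the dimension of the orbit containing $\theta$, and let $d(G)=\sum_i(1+m(\theta_i))$ count the parameters in the list. We call $G$ *identified* if

$$Q(G')=Q(G)\ \text{ and }\ d(G')\le d(G)\quad\text{imply that $G'$ is a rearrangement of $G$.}\tag{3}$$

When all orbits have the same dimension, as for the affine images of one distribution, this says that no other mixing distribution with at most $N$ mass points gives the same mixture.

The statistician knows $\mathfrak F$ and observes independent $X_1,\dots,X_v$ with distribution $Q(G)$. Neither $N$ nor a bound for it is given. An estimator $G_v$ is *consistent at $G$* if it converges weakly to $G$ in probability. Let $\rho$ be a Riemannian distance on $\mathcal G$, infinite between different components. The estimator is *root-$v$ consistent at $G$* if, with its entries suitably ordered,

$$\rho(G_v,G)\to0\ \text{ with probability 1},\qquad \rho(G_v,G)=O_P(v^{-1/2}).$$

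Such an estimator eventually gives the exact value of $N$ and the generator of each component.

We call $\mathfrak F$ *degenerate* if there are an $F\in\mathfrak F$, a one-parameter subgroup $\{g_t\}$, and a finite-dimensional $\Gamma$-invariant space $W$ of signed measures such that

$$g_tF-F\in W\ \text{ for all }t,\qquad g_tF\ne F\ \text{ for some }t.\tag{4}$$

**THEOREM 1.** *For a transformation family the following are equivalent.*

(a) *$\mathfrak F$ is not degenerate.*

(b) *Almost every $G$ is identified.*

(c) *Some estimator is root-$v$ consistent at almost every $G$.*

(d) *Some estimator is consistent at almost every $G$.*

We shall see that (a) holds for all generators whenever $\Gamma$ leaves no probability measure invariant. This covers every location-scale family and every affine family. The uniform distributions show why (b) takes the form it does. Each is a mixture of two others, so longer representations must be excluded in (3). Also

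$$\tfrac12U[0,2]+\tfrac12U[1,3]=\tfrac34U[0,3]+\tfrac14U[1,2],$$

so an exceptional set must be allowed.

Beyond translations, the classical identifiability theorems concern particular generators or impose conditions on them. Examples are Teicher [15], Kent [9] for directional families, and Holzmann, Munk and Gneiting [8] for elliptical families. The rates of Chen [4], Ho and Nguyen [7], and Heinrich and Kahn [5] assume that the family is smooth and that its derivatives are linearly independent; see [13] for a recent survey. Heinrich and Kahn also show that uniform rates are in general slower than the pointwise rate $v^{-1/2}$. Belkin and Sinha [2] treat families whose moments are polynomials in the parameters.

Identifiability outside a null set is familiar in latent class models from Allman, Matias and Rhodes [1]. The closest results to ours are in algebraic geometry. Massarenti and Mella [11, Theorem 1.5] deduce generic identifiability of a projective variety from the independence of its tangent spaces and the nondegeneracy of its Gauss map. Blomenhofer and Casarotti [3] use invariance under a group to obtain such independence in finite-dimensional representations. Our Lemmas 4 and 2 follow these two ideas, respectively, though we use neither theorem.

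A transformation family need not be algebraic, or even continuous in total variation. We find, however, that Nelson's theorem on analytic vectors [12] always gives it an analytic structure. The fact that $\Gamma$ preserves total variation then takes the place of the hypothesis on the Gauss map.

**2. Uniqueness of the shortest representation.** Let $\Phi$ be the space of bounded Borel functions $\phi$ on $\mathcal X$ for which $\int\phi\,dF_\theta$ is an analytic function of $\theta$. It contains the constants, and it contains $\phi\circ g$ whenever it contains $\phi$.

**LEMMA 1.** *$\Phi$ contains a sequence $\phi_1,\phi_2,\dots$, with $|\phi_l|\le1$, which separates signed measures.*

**PROOF.** Nelson [12] proved that, for a strongly continuous representation $R$ of a Lie group on a Banach space, the vectors $\psi$ for which $g\mapsto R_g\psi$ is analytic are dense. Apply this to $(R_g\psi)(h)=\psi(hg)$ on $L^1(\Gamma)$, with right Haar measure.

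Let $\psi$ run through a countable dense set of real analytic vectors. Let $f$ run through a countable set of bounded continuous functions on $\mathcal X$ which separates signed measures. Put $\phi(x)=\int\psi(h)f(hx)\,dh$. For any probability measure $F$,

$$\int\phi\,d(gF)=\int\psi(hg^{-1})\Big[\int f\,d(hF)\Big]dh.$$

This is a bounded linear functional of $R_{g^{-1}}\psi$, so it is analytic in $g$. Hence $\phi\in\Phi$.

If $\mu$ annihilates all these $\phi$, then the bounded continuous function $h\mapsto\int f\,d(h\mu)$ annihilates a dense subset of $L^1(\Gamma)$. It therefore vanishes at the identity. This holds for each $f$, so $\mu=0$. Rescaling gives $|\phi|\le1$. ∎

Let $V$ be the space of all linear functionals on $\Phi$. By Lemma 1 it contains the signed measures, and $\Gamma$ acts on it by $(gw)(\phi)=w(\phi\circ g)$. Limits, derivatives and analyticity of $V$-valued maps are understood after evaluation at each $\phi$. We use three elementary facts, in which $W$ is any finite-dimensional subspace of $V$.

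(A) A vector lies in $W$ exactly when it vanishes at every $\phi$ at which all members of $W$ vanish. Hence limits, derivatives and integrals of $W$-valued maps lie in $W$.

(B) Suppose a subspace of $V$ depends on a point of a connected analytic manifold and is locally spanned by finitely many analytic maps. Then its dimension modulo $W$ takes its largest value on an open set with null complement. Indeed, by (A) this dimension is detected by determinants, and a nonzero analytic function has a null zero set.

(C) Suppose the differentials of a collection of real analytic functions span a space of constant dimension $r$ near a point. Then there are local coordinates $(\alpha,\beta)$, $\alpha\in R^r$, in which all the functions depend on $\alpha$ alone. One takes $r$ of the functions as $\alpha$.

It is convenient to drop the requirement that the masses have sum 1. Put $Z=(0,\infty)\times\Theta$, and for $z=(p,\theta)$ put $q(z)=pF_\theta$. The map $q:Z\to V$ is analytic and one-to-one. Let $T_z$ be the span of its first partial derivatives at $z$. Then $q(z)\in T_z$, the space $T_z$ does not depend on $p$, and $T_{gz}=gT_z$.

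On a component $C$ of $Z$, facts (B) and (C) show that $\dim T_z=\dim C$ at some point, and hence at every point. Define

$$k_C(W)=\min_{z\in C}\dim(T_z\cap W).$$

By (B), the minimum is attained at almost every $z\in C$.

**LEMMA 2.** *$\mathfrak F$ is degenerate if and only if $k_C(W)>0$ for some component $C$ and some finite-dimensional $W\subset V$.*

**PROOF.** Suppose (4) holds with $F=q(z)$, and let $w$ be the derivative of $g_tF$ at $t=0$. Then $w\in T_z\cap W$. The derivative at $t$ is $g_tw$, so $w\ne0$. Since $gw\in T_{gz}\cap W$ for all $g$, we have $k_C(W)>0$.

Conversely, fix a $C$ for which the largest value $k$ of $k_C$ is positive. Among the spaces attaining $k$, let $W$ have least dimension. For $g\in\Gamma$, the space $gW$ also attains $k$. At almost every $z$, therefore, $T_z\cap W$ and $T_z\cap gW$ are $k$-dimensional subspaces of $T_z\cap(W+gW)$, which has dimension at most $k$. So they coincide, and $W\cap gW$ attains $k$. By minimality $gW=W$.

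Choose $z=(1,\theta)\in C$ and a nonzero $w\in T_z\cap W$, and write $F=F_\theta$. Since $\Gamma$ is transitive on the orbit, $w$ is the derivative at $0$ of $e^{ct}g_tF$ for some real $c$ and some one-parameter subgroup, possibly trivial. The derivative at $t$ is $e^{ct}g_tw\in W$. Hence

$$e^{ct}g_tF-F\in W\quad\text{for all }t.$$

If $c=0$, this gives (4). If $c\ne0$, let $ct\to-\infty$. The members of $\Phi$ are bounded, so we obtain $F\in W$. The whole orbit then lies in $W$, and (4) holds for any one-parameter subgroup which moves $F$. In both cases we may replace $W$ by the invariant subspace of signed measures in it. ∎

**LEMMA 3.** *No orbit contains a line segment of distinct measures $F_\theta$ along which $T_{(1,\theta)}$ is constant.*

**PROOF.** Suppose the common space is $T$, and let $U$ be the finite-dimensional space of signed measures in $T$. It contains the segment. The group $\Gamma_T=\{g:gT=T\}$ acts on $U$ and preserves the total variation norm. Its image in $GL(U)$ therefore has compact closure, and so preserves an inner product.

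Any $g$ carrying one point of the segment to another belongs to $\Gamma_T$. Thus the segment lies on a Euclidean sphere, which is impossible. ∎

A component of $Z^N$, for any $N$, will be called a *model*. For a list $\mathbf z=(z_1,\dots,z_N)$ put $Q(\mathbf z)=\sum q(z_i)$. The list is *regular* if $T_{z_1},\dots,T_{z_N}$ are independent, that is, if the differential of $Q$ is one-to-one at $\mathbf z$.

Suppose $\mathfrak F$ is not degenerate, and fix a finite-dimensional $W$. Apply Lemma 2 successively to $W$, to $W+T_{z_1}$, and so on. Fubini's theorem gives, in every model,

$$W,\ T_{z_1},\dots,T_{z_N}\ \text{ are independent for almost every }\mathbf z.\tag{5}$$

In particular, almost every list is regular. This is a local uniqueness statement. The next lemma excludes distant representations.

**LEMMA 4.** *Let $\mathfrak F$ be nondegenerate. Let $\mathbf y=(y_1,\dots,y_M)$ be an analytic diffeomorphism from an open set $O$ of regular lists in $Z^N$ onto an open subset of $Z^M$, such that*

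$$\sum_{j=1}^M q(y_j(\mathbf z))=\sum_{i=1}^N q(z_i),\qquad\mathbf z\in O.\tag{6}$$

*Then $\mathbf y(\mathbf z)$ is a rearrangement of $\mathbf z$ for every $\mathbf z\in O$.*

**PROOF.** The assertion is local, so we take $O$ to be a product of coordinate boxes. Write $f_j(\mathbf z)=q(y_j(\mathbf z))$. Differentiating (6) shows that $\mathbf y(\mathbf z)$ is regular and that

$$T_{y_1}+\dots+T_{y_M}=T_{z_1}+\dots+T_{z_N}.\tag{7}$$

Since $y_j$ is a submersion, the first derivatives of $f_j$ span $T_{y_j}$. Below, $\xi$ denotes a coordinate of $z_i$, and $\eta$ a coordinate of $z_a$ with $a\ne i$.

*The mixed derivatives lie in a fixed finite-dimensional space.* Let $S_y$ be the span of the first and second derivatives of $q$ at $y$. For a component $C$, let $s_C(W)$ be the largest dimension of $S_y$ modulo $W$, for $y\in C$. This integer does not increase when $W$ is enlarged. Hence there is one finite-dimensional $W$ which minimizes $s_C$ for each of the finitely many components containing the $y_j$.

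Given $y_1,\dots,y_{j-1}$, put $W'=W+S_{y_1}+\dots+S_{y_{j-1}}$. Then $s_C(W')=s_C(W)$. By (B), for almost every $y_j$ the space $S_{y_j}$ has the same dimension modulo $W'$ as modulo $W$, so that $S_{y_j}\cap W'\subset W$. Thus $S_{y_1},\dots,S_{y_M}$ are independent modulo $W$ for almost every $\mathbf y$.

By the chain rule $\partial_\xi\partial_\eta f_j\in S_{y_j}$, and by (6) the sum of these vectors over $j$ is zero. Therefore

$$\partial_\xi\partial_\eta f_j\in W\tag{8}$$

almost everywhere on $O$, and by continuity everywhere.

*The mixed derivatives vanish.* Let $\mathbf z,\mathbf z'\in O$ have the same $i$th entry. By (8),

$$\partial_\xi f_j(\mathbf z)-\partial_\xi f_j(\mathbf z')\in W.$$

By (7), the first term lies in $\sum_aT_{z_a}$ and the second in $\sum_aT_{z'_a}$. By (5), for almost every such pair, $W$ and the $2N-1$ tangent spaces involved are independent. The first term then has no component in $T_{z_a}$ for $a\ne i$. Using continuity again,

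$$\partial_\xi f_j(\mathbf z)\in T_{z_i}\quad\text{throughout }O.\tag{9}$$

The space $T_{z_i}$ does not change with $\eta$, so $\partial_\eta\partial_\xi f_j\in T_{z_i}$. By symmetry this vector also lies in $T_{z_a}$. Since $\mathbf z$ is regular, it is zero.

*Each $y_j$ depends on a single $z_i$.* Let $\lambda\mathbf z$ denote the list with all masses multiplied by $\lambda$. The map $Q$ is homogeneous, and it is one-to-one near a regular list. Hence $\mathbf y(\lambda\mathbf z)=\lambda\mathbf y(\mathbf z)$ for $\lambda$ near 1, and $f_j$ is homogeneous of degree one.

The derivative $b_{ij}=\partial f_j/\partial p_i$ depends only on $z_i$ and is homogeneous of degree zero. So it depends only on $\theta_i$. Euler's identity and (9) give

$$f_j(\mathbf z)=\sum_{i=1}^Np_i\,b_{ij}(\theta_i),\qquad b_{ij}(\theta_i)\in T_{z_i}.\tag{10}$$

It follows that $T_{y_j}$ is spanned by the $b_{ij}(\theta_i)$ and their first derivatives. In particular it does not depend on the masses $p_i$.

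Suppose that at some point two terms of (10) are nonzero, one of them the $i$th. By regularity, $f_j$ and $b_{ij}$ are not proportional there. As $p_i$ varies, $f_j$ traces a segment which is not on a ray from the origin. Dividing by total mass gives a segment in one orbit along which the tangent space is constant. This contradicts Lemma 3.

So exactly one term of (10) is nonzero, and by continuity its index $i$ is locally constant. By (9), $T_{y_j}\subset T_{z_i}$.

The same argument applies to the inverse of $\mathbf y$, so each $T_{z_i}$ is contained in some $T_{y_j}$. Both sums in (7) are direct. Hence $M=N$ and, after rearrangement, $T_{y_i}=T_{z_i}$ for all $i$. Comparing components in (6) gives $q(y_i)=q(z_i)$, and so $y_i=z_i$. ∎

**THEOREM 2.** *If $\mathfrak F$ is not degenerate, almost every $G$ is identified.*

**PROOF.** Let $A$ and $B$ be models with $\dim B\le\dim A=d$. Let $\mathcal E$ be the set of $\mathbf z\in A$ such that $Q(\mathbf z)=Q(\mathbf y)$ for some $\mathbf y\in B$ which is not a rearrangement of $\mathbf z$. There are countably many models, and $\mathcal E$ is unchanged when all masses are multiplied by a constant. It therefore suffices to show that $\mathcal E$ is null in $A$. By (5), we need only do this near a regular point.

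Near such a point, evaluation at $d$ suitable members of $\Phi$ gives a linear map $\pi:V\to R^d$ for which $\pi Q$ is a diffeomorphism on a neighborhood $U$. By Sard's theorem the critical values of $\pi Q$ on $B$ form a null set. If $\dim B<d$, all its values are critical and we are done.

Otherwise, cover the noncritical points of $B$ by countably many open sets on which $\pi Q$ has an analytic inverse. Composing these inverses with $\pi Q|_U$ gives countably many analytic diffeomorphisms $\mathbf y$, each defined on a connected open set $O\subset U$. Apart from a null set, $\mathcal E\cap U$ is covered by the sets

$$\{\mathbf z\in O:\ Q(\mathbf y(\mathbf z))=Q(\mathbf z),\ \ \mathbf y(\mathbf z)\text{ is not a rearrangement of }\mathbf z\}.$$

If one of these were not null, analyticity would give (6) on all of $O$. Lemma 4 would then show that the set is empty. Hence all of them are null. ∎

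**3. Construction of a root-$v$ consistent estimator.** Using the functions of Lemma 1, define a norm on signed measures by

$$\|\mu\|^2=\sum_l2^{-l}\Big(\int\phi_l\,d\mu\Big)^2.$$

Let $H_v$ be the empiric distribution of $v$ observations from $H$. Jensen's inequality and the fourth moment bound for averages of bounded variables give $E\|H_v-H\|^4\le cv^{-2}$. By Markov's inequality and the Borel–Cantelli lemma,

$$\|H_v-H\|=O_P(v^{-1/2}),\qquad \|H_v-H\|\le v^{-1/5}\ \text{ eventually, with probability 1.}\tag{11}$$

As in [17], we exhaust the mixing distributions by compact sets on which $Q$ can be inverted. Analyticity lets us make the inverses Lipschitz.

**LEMMA 5.** *Let $\mathcal K\subset\mathcal G$ be a countable union of compact sets, and let all its members be identified. Then $\mathcal K$ is a union of compact sets $K_1,K_2,\dots$ such that, for some constants $c_j$,*

$$\rho(G,G')\le c_j\|Q(G)-Q(G')\|,\qquad G,G'\in K_j.\tag{12}$$

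**PROOF.** We show that the identified points of any connected analytic submanifold $Y$ of $\mathcal G$ are covered by countably many compact sets satisfying (12). The lemma follows by applying this to the components of $\mathcal G$ and intersecting with the compact sets that make up $\mathcal K$. We use induction on $\dim Y$, the case of a point being trivial.

Let $r$ be the largest rank on $Y$ of the differentials of the functions $G\mapsto\int\phi_l\,dQ(G)$, and consider a point where the rank is $r$. If $r<\dim Y$, then by (C) and Lemma 1 the point lies on a curve along which $Q$ is constant, so it is not identified. If $r=\dim Y$, the inverse function theorem gives it a compact neighborhood in $Y$ satisfying (12).

The points of smaller rank lie locally in the zero set of a nonzero analytic function, namely a minor of order $r$. At a zero of order $k$, some derivative of order $k-1$ vanishes and has nonzero gradient. The zero set is thus covered by countably many connected analytic hypersurfaces of $Y$, to which the induction hypothesis applies. ∎

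*Algorithm.*

*Conditions.* $\mathfrak F$ is a transformation family, and $\mathcal K$ is a nonempty set as in Lemma 5.

*Step 1.* Before sampling, fix nonempty sets $K_1,K_2,\dots$ as in Lemma 5, and a dense sequence in each.

*Step 2.* Let $j_v$ be the least $j\le v$ for which

$$\min_{G'\in K_j}\|Q(G')-H_v\|\le v^{-1/5}.\tag{13}$$

If there is none, put $j_v=1$.

*Step 3.* Let $G_v$ be the first member of the dense sequence in $K_{j_v}$ for which $\|Q(G_v)-H_v\|$ is within $1/v$ of its minimum over $K_{j_v}$.

Step 1 rests on an existence proof, and we make no claim about its computation. Section 4 removes this step for the most common families.

**THEOREM 3.** *The estimator $G_v$ is root-$v$ consistent at every $G\in\mathcal K$. In particular, if all finite mixtures on a transformation family are identifiable, some estimator is root-$v$ consistent at every $G\in\mathcal G$.*

**PROOF.** Put $H=Q(G)$, and let $J$ be the least index with $H\in Q(K_J)$. By (3), two identified lists with the same mixture are rearrangements of each other. So we may suppose $G\in K_J$.

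The compact sets $Q(K_j)$, $j<J$, are at positive distance from $H$. By (11), with probability 1 we eventually have $j_v=J$. Then (12) gives

$$\rho(G_v,G)\le c_J\big(2\|H_v-H\|+1/v\big),$$

and (11) proves the first assertion. For the second, take $\mathcal K=\mathcal G$. ∎

**PROOF OF THEOREM 1.** Theorem 2 shows that (a) implies (b). Under (b), inner regularity of Lebesgue measure gives a set $\mathcal K$ as in Lemma 5 with null complement, and Theorem 3 gives (c). Clearly (c) implies (d).

Finally, suppose $\mathfrak F$ is degenerate. Take $C$ and $W$ from Lemma 2, and let $N>\dim W$. Each $T_z$, $z\in C$, contains a nonzero vector of $W$, so no list in $C^N$ is regular. Since $1\in\Phi$, a tangent vector annihilated by the differential of $Q$ preserves the total mass. The differential is therefore nowhere one-to-one on $\mathcal G\cap C^N$.

By (B) and (C), this manifold contains a coordinate box with coordinates $(\alpha,\beta)$, $\dim\beta\ge1$, on which $Q$ depends only on $\alpha$. Take the box so small that different points are different mixing distributions. By Fubini's theorem, any subset of full measure contains two points with the same $\alpha$. No estimator is consistent at both, so (d) fails. ∎

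For $N\ge2$, the error in (c) cannot be $o_P(v^{-1/2})$ on a set of positive measure. If it were, then by the theorems of Fubini and Egorov it would be so uniformly on a compact set of mass vectors of positive measure, with the $\theta_i$ fixed. By Steinhaus's theorem, that set contains pairs at distance $v^{-1/2}$ for all large $v$. Their mixtures are at squared Hellinger distance $O(1/v)$, and cannot be distinguished with error probabilities tending to zero.

**4. Families which satisfy the criterion.** For many groups the generators need not be examined at all.

**THEOREM 4.** *Suppose $\Gamma$ leaves no probability measure on $\mathcal X$ invariant, or that its only invariant probability measure is a point mass. Then every transformation family under $\Gamma$ is nondegenerate.*

**PROOF.** Suppose (4) holds, and take $\mu=g_tF-F\ne0$. The group preserves total variation, so its image in $GL(W)$ has compact closure $\bar\Gamma$. With Haar measure on $\bar\Gamma$, put

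$$\nu=\int_{\bar\Gamma}|h\mu|\,dh.$$

This is a finite nonzero measure. It is invariant because $g|h\mu|=|gh\mu|$, which settles the first case.

If $\nu(D)=0$, the continuous function $h\mapsto|h\mu|(D)$ vanishes identically, so $|\mu|(D)=0$. In the second case $\mu$ is therefore a multiple of a point mass. Its total mass is zero, so $\mu=0$, a contradiction. ∎

**COROLLARY.** *Let $F$ be any distribution on $R^n$, and let $\mathfrak F$ consist of its images under a closed group of invertible affine maps which contains the translations. For every $N$, almost every mixture of $N$ members of $\mathfrak F$ has no other representation by $N$ or fewer members. One estimator is root-$v$ consistent at almost every $G\in\mathcal G$.*

**PROOF.** The identity component contains the translations, so it leaves no probability measure invariant. Its orbits in $\mathfrak F$ all have the same dimension. Apply Theorems 4 and 1. ∎

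This includes uniform distributions on ellipsoids or simplices, skewed and heavy-tailed laws, and discrete or singular laws. Theorem 4 also applies to unions of such families under the same group, to connected linear groups containing the dilations, and to the Möbius group of a sphere.

Degenerate families do occur under the rotation group of a sphere. The spaces of spherical harmonics are inequivalent irreducible representations, so a finite-dimensional invariant $W$ consists of measures with polynomial densities. Average (4) over the closure of $\{g_t\}$. It follows that the rotations of a nonuniform $F$ form a degenerate family exactly when $F=F'+P$, where some one-parameter group fixes the signed measure $F'$ and moves $P$, and $P$ has a polynomial density. On the circle, the conclusions of Theorem 1 thus hold exactly when $F$ has infinitely many nonzero Fourier coefficients.

We now give an explicit estimator for affine families. It uses the minimum distance method of Wolfowitz [16] and selects the smallest order that fits, as in Henna [6]. Identify distributions on $R^n$ with their cdf's, and let $L$ be the Lévy metric of [17]. Thus $L(H,H')$ is the infimum of the $\epsilon>0$ such that, with $\bar\epsilon=(\epsilon,\dots,\epsilon)$,

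$$H(x-\bar\epsilon)-\epsilon\le H'(x)\le H(x+\bar\epsilon)+\epsilon\quad\text{for all }x.$$

It metrizes weak convergence and does not exceed the supremum distance [17]. Kiefer and Wolfowitz [10] proved that

$$P\big[v^{1/2}\sup_x|H_v(x)-H(x)|>r\big]\le c_0e^{-c'r^2},$$

with positive constants depending only on $n$. Hence (11) also holds for $L(H_v,H)$.

Let $N_v$ be the least $N$ for which some mixture of at most $N$ members of $\mathfrak F$ is within $L$-distance $v^{-1/5}$ of $H_v$, with $N_v=1$ if there is none. Among mixing distributions with at most $N_v$ mass points, let $G_v^*$ minimize $L(Q(\cdot),H_v)$ to within $1/v$. No bounds are placed on the parameters.

**THEOREM 5.** *In the Corollary, suppose that $F$ gives mass zero to every hyperplane. Then $G_v^*$ is root-$v$ consistent at almost every $G$.*

**PROOF.** Let $G$ be identified and have $N$ mass points, and put $H=Q(G)$. We first show that if the $G^{(k)}$ have at most $N$ mass points and $L(Q(G^{(k)}),H)\to0$, then $\rho(G^{(k)},G)\to0$ after reordering. It suffices to find a further subsequence of any subsequence for which this holds. We may therefore assume that the number of mass points is constant and that the masses converge.

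Consider a component whose limiting mass $p$ is positive. It is the law of $A_kX+b_k$, where $X$ has law $F$, and these laws are tight. If the pairs $(A_k,b_k)$ were unbounded, dividing by their norms would give a nonzero limit $(A,b)$ with $AX+b=0$ almost surely. The hypothesis on $F$ excludes this. So along a subsequence the pairs converge to an affine map $g$, and $p\,(gF)\le H$ as measures. Since $H$ gives no mass to hyperplanes, $g$ is invertible, and hence belongs to the closed group.

The limits of these components represent $H$ with at most $N$ terms. As $G$ is identified, there are exactly $N$ terms and they are those of $G$. This proves the assertion.

In particular, $H$ is at positive $L$-distance from the mixtures with fewer than $N$ components. With probability 1, therefore, $N_v=N$ eventually, and

$$L(Q(G_v^*),H)\le2L(H_v,H)+1/v,\qquad\rho(G_v^*,G)\to0.\tag{14}$$

For the rate, use the functions $\phi_u(x)=e^{-|x-u|^2}$, $u\in R^n$, which separate signed measures. They belong to $\Phi$. Indeed, for complex $(A,b)$ near a real pair with invertible matrix, the real part of $\sum_l(Ax+b-u)_l^2$ is bounded below uniformly in $x$, so $\int\phi_u(Ax+b)\,dF(x)$ extends holomorphically.

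The differentials of the functions $G\mapsto\int\phi_u\,dQ(G)$ have full rank at almost every $G$. Otherwise (B) and (C) would give an open set of lists that are not identified, contrary to Theorem 2. At a point of full rank, finitely many of these functions serve as local coordinates.

Each of them is Lipschitz with respect to $L$. To see this, put $\psi=(-1)^n\partial_1\cdots\partial_n\phi_u$, so that $\int\phi_u\,dH=\int\psi(x)H(x)\,dx$. If $L(H,H')<\epsilon$, then

$$\Big|\int\phi_u\,d(H'-H)\Big|\le\int|\psi(x)|\,\big[H(x+\bar\epsilon)-H(x-\bar\epsilon)+\epsilon\big]dx\le\epsilon\int\big(2\sqrt n\,|\nabla\psi|+|\psi|\big)dx.$$

The last step transfers the shifts from $H$ to $|\psi|$. So for almost every $G$ there is a constant $c$ such that $\rho(G',G)\le cL(Q(G'),H)$ for all $G'$ near $G$. Together with (14), this proves the theorem. ∎

**5. Application to empirical Bayes decisions.** In the problem of Robbins [14], the unobserved parameters are drawn independently from $G$, and an observation with parameter $\theta$ has law $F_\theta$. Suppose there are finitely many actions $a$, and the loss $\ell(a,\theta)$ is continuous in $\theta$. A rule $\delta$ takes action $a$ with probability $\delta(a\mid x)$, and has risk

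$$R(\delta,G)=\sum_ip_i\sum_a\ell(a,\theta_i)\int\delta(a\mid x)\,dF_{\theta_i}(x).$$

The Bayes risk is $B(G)=\inf_\delta R(\delta,G)$. One seeks a rule, built from past observations, whose risk on the next observation approaches $B(G)$.

Yakowitz [17] uses a rule which is Bayes against the estimate of $G$. With an arbitrary generator this may fail, since neighboring members of $\mathfrak F$ can be mutually singular. We use continuous rules instead.

**THEOREM 6.** *Let $\mathfrak F$ be a nondegenerate transformation family, let the set of actions be finite, and let the loss be continuous in $\theta$. There are rules $\hat\delta_v$, depending on $X_1,\dots,X_v$, such that for almost every $G$ we have $R(\hat\delta_v,G)\to B(G)$ with probability 1.*

**PROOF.** Embed $\mathcal X$ in the Hilbert cube. Take a uniformly dense sequence of continuous rules on the cube, and let $\delta_1,\delta_2,\dots$ be their restrictions to $\mathcal X$. They are dense among all rules in $L^1(Q(G))$, so $\inf_kR(\delta_k,G)=B(G)$ for every $G$. Each $R(\delta_k,\cdot)$ is continuous on $\mathcal G$.

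Run the algorithm with a set $\mathcal K$ whose complement is null, and put

$$D_v=\{G'\in K_{j_v}:\|Q(G')-H_v\|<2v^{-1/5}\}.$$

Let $k_v$ be the largest $k\le v$ such that each of $R(\delta_1,\cdot),\dots,R(\delta_k,\cdot)$ varies by at most $1/k$ on $D_v$, with $k_v=1$ if there is none. Let $\hat\delta_v$ minimize $R(\delta_k,G_v)$ over $k\le k_v$.

Suppose $G\in\mathcal K$. By the proof of Theorem 3, with probability 1 the set $D_v$ eventually contains $G$ and $G_v$, and its diameter tends to zero. Hence $k_v\to\infty$, and eventually

$$R(\hat\delta_v,G)\le\min_{k\le k_v}R(\delta_k,G)+2/k_v.$$

The right side tends to $B(G)$. ∎
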